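\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}

\title{Optimal span error bound for every kernel\\
by weighted SVM with random margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The span bound relates the test error of standard and weighted SVM to
the distance of each support vector from the affine hull of the
others. We show that such distances determine the best possible test
error for every kernel, and that a weighted SVM attains it. Suppose
that the classes are separated with margin $1/B$. Let $\kappa$ be the
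largest $n$ for which the domain contains $n$ points, each at
feature-space distance at least $\sqrt n/B$ from the affine hull of
the rest. The main results are: (a) if each of the $l$ training
instances is assigned its own margin, drawn uniformly from $[1,2]$,
then with probability $1-\delta$ the SVM has test error
$O((\kappa+\ln(1/\delta))/l)$, which is minimax optimal up to a
universal constant for every kernel and domain; (b) the bound extends
to soft margins with instance weights, and gives a hyperparameter
selection rule that needs neither retraining nor validation data; and
(c) when all margins are equal, the expected test error exceeds
$\kappa/l$ by at most a factor of order $\log\log(BD/\sqrt\kappa)$,
where $D$ is the diameter of the domain, and this factor is attained.
The proof of (a) rests on a change of variables in the space of
margins, whose Jacobian is large when the spans are small.
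\end{abstract}

\section{Introduction}

Weighted SVM lets each training instance influence the solution with
its own strength. The weight may scale the penalty of the instance
\citep{lin2002}, or the margin that the instance is asked to reach
\citep{wu2004}. How such weights affect generalization is only partly
understood.

\citet{vapnik2000} introduced the span of a support vector to show
that the error of an SVM depends on finer geometry than the ratio of
radius to margin. \citet{sarafis2018} carried the span bound and the
span-rule over to weighted SVM and used them to select the weights.
They also proposed the span as a tool for explaining the role of the
weights. Both tools have limitations. The span bound holds in
expectation and contains the diameter of the data, so it can be
arbitrarily loose even in the plane. The span-rule assumes that
leaving out an instance does not change the other support vectors.

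This work addresses the question behind that theory. Given a kernel
and a margin, which geometric quantity governs the best achievable
test error, and does an SVM achieve it? We find that the quantity is
a dimension defined by spans. The usual SVM comes very close to the
optimum but can miss it. Instance weights close the gap, and they need
not carry any information about the instances: it is enough to draw
the margins at random.

\subsection{Contribution of this work}

\begin{itemize}
\item We define the \emph{span dimension} $\kappa$ of a domain. Lemma
  \ref{lem:lower} shows that no learning algorithm can guarantee a
  test error of smaller order than $(\kappa+\ln(1/\delta))/l$.
\item Theorem \ref{thm:main}, the main result, is a high-probability
  span bound for weighted SVM with random margins. It contains neither
  the diameter of the data nor a logarithm of the sample size, and it
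  allows the support vectors to change.
\item Corollary \ref{cor:opt} concludes that this SVM is an optimal
  learner for every kernel and domain. It solves one quadratic
  program, and in the hard-margin case it needs no knowledge of $B$ or
  $\kappa$. To our knowledge, no efficient learner, and no learner
  that outputs a hyperplane, was known to have this property.
\item Theorems \ref{thm:loo} and \ref{thm:gap} determine the
  worst-case cost of keeping all margins equal. It is a doubly
  logarithmic factor in the expected error.
\item Corollary \ref{cor:select} gives a rule for choosing among
  kernels and weights that matches the bound of the best candidate.
\end{itemize}

\subsection{Organization}

Section \ref{sec:prelim} fixes the notation and Section
\ref{sec:related} reviews earlier bounds. The results are stated in
Section \ref{sec:theory} and applied to hyperparameter selection in
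Section \ref{sec:select}. Section \ref{sec:concl} lists what remains
open. Appendix A contains the proofs.

\section{Preliminaries}
\label{sec:prelim}

We identify an input with its image under the feature map of the
kernel. The \emph{domain} is thus an arbitrary nonempty subset $\X$ of
a separable Hilbert space. For an affine function
$f(\x)=\w\cdot\x+b$ we write $\|f\|=\|\w\|$.

\subsection{The weighted SVM algorithm}

Consider instances $(\x_i,y_i)\in\X\times\{-1,+1\}$, $i=1,\dots,l$,
with weights $C_i\in(0,\infty]$ and margins $r_i\ge1$. The weighted
SVM solves
\begin{equation}
\label{eq:primal}
\min~\tfrac12\|\w\|^2+\sum_{i=1}^l C_i\xi_i
\quad\text{s.t.}\quad
y_i(\w\cdot\x_i+b)\ge r_i-\xi_i,\quad \xi_i\ge0 .
\end{equation}
The formulation of \citet{sarafis2018} is the case of \emph{equal
margins}, $r_i=1$. A weight $C_i=\infty$ forces $\xi_i=0$, with the
convention $\infty\cdot0=0$, and we assume that the instances of
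infinite weight are separable. The optimal $\w$ is unique. If several
thresholds $b$ are optimal, we take the one of least absolute value.

Put $\mu_i=y_if(\x_i)$. Every primal solution $f$ and every dual
solution $\alpha$ together satisfy the KKT conditions
\begin{gather}
\w=\sum_i\alpha_iy_i\x_i,\qquad \sum_i\alpha_iy_i=0,\qquad
0\le\alpha_i\le C_i, \label{eq:kkt1}\\
\alpha_i>0\ \Rightarrow\ \mu_i\le r_i,\qquad\quad
\alpha_i<C_i\ \Rightarrow\ \mu_i\ge r_i, \label{eq:kkt2}
\end{gather}
and these conditions are sufficient for optimality. A support vector
is \emph{in-bound} if $0<\alpha_i<C_i$ and \emph{bounded} if
$\alpha_i=C_i$. The number of bounded support vectors is $m$.

We use two consequences of these conditions. Any two pairs
$(f,\alpha)$ and $(\tilde f,\tilde\alpha)$ that satisfy
\eqref{eq:kkt1} obey
\begin{equation}
\label{eq:mono}
\sum_i(\alpha_i-\tilde\alpha_i)(\mu_i-\tilde\mu_i)=\|\w-\tilde\w\|^2 .
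\end{equation}
Also, if $W$ is the optimal value of \eqref{eq:primal}, then
\begin{equation}
\label{eq:sumalpha}
\sum_i\alpha_i\le\sum_i\alpha_ir_i=\|\w\|^2+\sum_iC_i\xi_i\le2W .
\end{equation}

\subsection{Test error and leave-one-out error}

In the statistical statements, the triples $(\x_i,y_i,C_i)$ are
i.i.d. A weight may therefore depend on the instance, its label and an
importance score attached to it, but not on other instances. The test
error is $R(f)=\Pr\{yf(\x)\le0\}$. We denote by $\Pc(B)$ the set of
distributions on $\X\times\{-1,+1\}$ for which some affine $g$ with
$\|g\|\le B$ has $yg(\x)\ge1$ almost surely.

Let $f^p$ be the solution obtained without instance $p$. The instance
is a leave-one-out error if $y_pf^p(\x_p)\le0$. The expected fraction
of such instances equals the expected test error after training on
$l-1$ instances \citep{luntz1969}.

\section{Related Work}
\label{sec:related}

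The span bounds of \citet{vapnik2000} and \citet{sarafis2018} control
the number of leave-one-out errors. For hard margins they give
$SD\|\w\|^2$, where $S$ is the largest span and $D$ is the diameter of
a sphere containing the data. The bounds of \citet{jaakkola1999} and
\citet{joachims2000} compare each multiplier with a squared radius.

Optimal high-probability bounds for the SVM are known for two kinds of
domain. \citet{bousquet2020} proved the rate $(d+\ln(1/\delta))/l$ in
$\mathbb R^d$, using stable sample compression.
\citet{hanneke2021,hanneke2026} obtained the radius-margin rate
$(B^2D^2+\ln(1/\delta))/l$, which is optimal on a ball of high
dimension. Common kernels produce domains of neither kind. Their
dimension is infinite, yet they are much smaller than a ball.

On a general domain, the fat-shattering dimension bounds the error of
all large-margin hyperplanes, with extra factors logarithmic in $l$
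\citep{shawe1998}. One logarithm is unavoidable in a bound that covers
all such hyperplanes \citep{gronlund2020,larsen2025}. The optimal rate
can be reached by treating the problem as a partial concept class
\citep{alon2021} and aggregating one-inclusion graph predictors
\citep{adenali2023}; see \citet{ashlagi2026} for margins in general
spaces. These predictors are not hyperplanes and are not known to be
efficiently computable. Corollary \ref{cor:opt} reaches the optimal
rate with a single SVM.

Several ingredients of the proofs are borrowed. The principle that
random perturbation leaves few constraints tight underlies the
isolation lemma \citep{mulmuley1987} and smoothed analysis
\citep{spielman2004}. Our change of variables is injective for the
same reason as the parametrization of \citet{minty1962}, and a
Jacobian of optimality conditions also appears in objective
perturbation \citep{chaudhuri2011}. Lemma \ref{lem:count} is a version
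of the sampling arguments of \citet{clarkson1989}, \citet{campi2018}
and \citet{bousquet2020}. Lemma \ref{lem:dim}(a) is the classical
maximal-volume argument, and Lemma \ref{lem:lower} adapts
\citet{ehrenfeucht1989}. The coloring step in Lemma \ref{lem:color} is
that of \citet{kreutzer2017}. The new steps are Lemma \ref{lem:det},
the span estimate of Lemma \ref{lem:color}, and the construction for
Theorem \ref{thm:gap}.

\section{Optimal Span Bounds for Weighted SVM}
\label{sec:theory}

Section \ref{sub:dim} introduces the span dimension. Section
\ref{sub:random} treats random margins, and Section \ref{sub:equal}
treats equal margins.

\subsection{Span dimension of a domain}
\label{sub:dim}

The \emph{span} of a point in a finite set is its distance from the
affine hull of the other points. It is infinite if there are no other
points. This is the span without box constraints, as used in the
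span-rule, and it is always defined.

For a set $Z$ and $t>0$, let $d_Z(t)$ be the supremum of the sizes of
the finite subsets of $Z$ in which every span is at least $t$. We write
$d^*(t)$ when $Z$ is the set of in-bound support vectors of the
trained model, with $d^*(t)=0$ if there are none. The \emph{span
dimension} of the domain is
\begin{equation}
\label{eq:kappa}
\kappa=\kappa(B)=\sup\{n\ge1:\ d_\X(\sqrt n/B)\ge n\}.
\end{equation}
If $\X\subseteq\mathbb R^d$ then $\kappa\le d+1$. If $\X$ has diameter
$D$ then $\kappa\le\max(1,B^2D^2)$. We assume throughout that $\kappa$
is finite. The definition gives
\begin{equation}
\label{eq:tB}
d_\X(t_B)\le\kappa\qquad\text{for}\quad t_B=\sqrt{\kappa+1}/B .
\end{equation}

\begin{lemma}
\label{lem:dim}
(a) Every nonempty finite set $Z$ has a nonempty subset of at most
$d_Z(t)$ points whose affine hull is within distance $t$ of every
point of $Z$.

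(b) If all points of $\X$ are within distance $\rho$ of a linear
subspace of dimension $k$, then $\kappa(B)\le2k+2+B^2\rho^2$.
\end{lemma}

Appendix A.1 gives the proof.

For example, take a Mat\'ern kernel on $[0,1]^d$ whose function space
is the Sobolev space of order $s>d/2$. The feature vectors of a grid
of $k$ points give $\rho=O(k^{1/2-s/d})$ \citep{wendland2005}, so
$\kappa(B)=O(B^{d/s})$ for large $B$. The radius-margin bound gives
$B^2$ instead.

The span dimension limits every learning algorithm, including
randomized algorithms and those that do not output hyperplanes.

\begin{lemma}
\label{lem:lower}
Let $\kappa\ge16$, $0<\delta\le1/14$ and $l\ge\kappa+\ln(1/\delta)$.
For every learning algorithm there is a distribution in $\Pc(B)$ under
which, with probability greater than $\delta$, the test error is at
least $(\kappa+\ln(1/\delta))/(772\,l)$.
\end{lemma}

Appendix A.2 gives the proof.

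\subsection{Span bound for random margins}
\label{sub:random}

Fix $\sigma\in(0,1]$. The weighted SVM with \emph{random margins}
solves \eqref{eq:primal} with $r_1,\dots,r_l$ drawn uniformly from
$[1,1+\sigma]$, independently of each other and of the data. We call
instance $i$ \emph{low} if $r_i\le1+\sigma/2$, and we write
$n^*_{\rm low}$ for the number of low in-bound support vectors.

A model may have far more than $\kappa$ in-bound support vectors. The
next lemma shows that only few of them can be low.

\begin{lemma}
\label{lem:det}
Fix any instances and weights, and any $t>0$. For almost all margins
the dual solution is unique, and
\[
E\exp\Big(n^*_{\rm low}-d^*(t)
 -2\sum_{i=1}^l\ln\big(1+4t^2\alpha_i/\sigma\big)\Big)\le1,
\]
where the expectation is over the margins only.
\end{lemma}

Appendix A.3 gives the proof.

The idea is to move each margin towards $1+\sigma$, by an amount that
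grows with the multiplier of the instance. This maps the cube of
margins injectively into itself, so the Jacobian determinant has mean
at most one. The derivative of $\alpha_i$ with respect to $r_i$ is the
inverse squared span of $\x_i$ among the in-bound support vectors.
Each low in-bound support vector beyond the first $d^*(t)$ turns out
to contribute an expanding factor to the determinant.

A small number of low support vectors certifies a small test error,
however many other support vectors there are. Let $q$ be the number of
low instances, and let
\begin{equation}
\label{eq:nu}
\nu=\#\{i:\ i\text{ is low and }y_if(\x_i)\le r_i\}.
\end{equation}

\begin{lemma}
\label{lem:count}
With probability at least $1-\delta$ over the data and the margins,
\[
q\,R(f)\le2.4\,\nu+2\ln(1/\delta).
\]
\end{lemma}

Appendix A.4 gives the proof. The two lemmas yield the main result.

\begin{theorem}[Span bound]
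\label{thm:main}
Fix any distribution of $(\x,y,C)$, any $t>0$ and any
$\delta\in(0,1)$. With probability at least $1-\delta$, the weighted
SVM with random margins satisfies
\begin{equation}
\label{eq:main}
R(f)\le\frac{10}{l}\Big(d^*(t)
 +2\sum_{i=1}^l\ln\big(1+4t^2\alpha_i/\sigma\big)
 +m+3\ln\frac3\delta\Big).
\end{equation}
\end{theorem}

Appendix A.5 gives the proof.

As in the bound of \citet{sarafis2018}, the right-hand side depends on
one trained model, and it counts the bounded support vectors as
errors. The product $SD$ has been replaced by a free parameter $t^2$,
at the additive cost $d^*(t)$. Choosing $t=t_B$ gives the optimal
rate.

\begin{corollary}[Optimality for every kernel]
\label{cor:opt}
Suppose that all weights are at least $B^2/(\kappa+1)$, and let
$\Xi=\inf_{\|g\|\le B}\sum_iC_i\max(0,1-y_ig(\x_i))$. With probability
at least $1-\delta$, the weighted SVM with random margins satisfies
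\[
R(f)\le\frac1l\Big(\frac{730\,\kappa}{\sigma}\Big(1+\frac{\Xi}{B^2}\Big)
 +30\ln\frac3\delta\Big).
\]
In particular, for every $\X$, every $B$ and every distribution in
$\Pc(B)$, the hard-margin SVM with margins uniform on $[1,2]$ has
$R(f)\le(730\,\kappa+30\ln(3/\delta))/l$ with probability at least
$1-\delta$.
\end{corollary}

This is also proved in Appendix A.5.

The last bound matches Lemma \ref{lem:lower} up to a universal
constant. Any fixed amount of randomization, however small, gives the
same order. For noisy data and $C_i=B^2/\kappa$, the additional term
is a constant multiple of the smallest average hinge loss of a
function with $\|g\|\le B$.

\subsection{Span bound for equal margins}
\label{sub:equal}

We now set $r_i=1$ and ask how much is lost without randomization. Fix
any dual solution $\alpha$, and let $\Er$ be the set of leave-one-out
errors $p$ with $0<\alpha_p\le C_p/2$. Let $D$ be the diameter of the
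training set.

The span-rule predicts that an in-bound error has squared span at
least $1/\alpha_p$. A version of this prediction holds without any
assumption, provided that the span is measured among errors with
comparable multipliers.

\begin{lemma}
\label{lem:color}
The set $\Er$ can be split into four classes with the following
properties.

(a) If $A$ is a subset of a class and $p\in A$, then the squared span
of $\x_p$ in $(\x_i)_{i\in A}$ is at least
$\min_{i\in A}\alpha_i/(4\alpha_p^2)$.

(b) In a class with two or more elements, every multiplier is at least
$1/(4D^2)$.
\end{lemma}

Appendix A.6 gives the proof.

Part (a) remains useful when the smallest multiplier is about the
square of the largest. Hence doubly logarithmically many groups cover
all the multipliers.

\begin{theorem}
\label{thm:loo}
For every training set, all weights and every $t>0$, the number of
leave-one-out errors of the weighted SVM with equal margins is at most
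\[
4\,d^*(t)\big(2+\log_2\log_2(2+D/t)\big)
 +\sum_{p=1}^l\Big(8t^2+\frac2{C_p}\Big)\alpha_p+1 .
\]
\end{theorem}

\begin{corollary}
\label{cor:equal}
Let $\X$ have diameter $D$, let the distribution belong to $\Pc(B)$,
and let all weights be at least $B^2/(\kappa+1)$. After training on
$l-1$ instances with equal margins,
\[
E[R(f)]\le\frac{\kappa}{l}
 \Big(29+4\log_2\log_2\big(2+BD/\sqrt\kappa\big)\Big).
\]
\end{corollary}

Both statements are proved in Appendix A.7. The doubly logarithmic
factor cannot be removed, even for very large samples.

\begin{theorem}
\label{thm:gap}
For all integers $k,J\ge1$ there is a finite domain, of diameter $D$,
such that for $B=\sqrt{2k}$,
\[
k\le\kappa(B)\le16k,\qquad \log_2\log_2D\le7J,
\]
and the following holds. For every $l\ge8k2^J\ln(8k2^J)$ there is a
distribution in $\Pc(B)$ under which the SVM with equal margins and
any weights in $[1,\infty]$, trained on $l$ instances, has
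\[
E[R(f)]\ge\frac{kJ}{32\,l}.
\]
\end{theorem}

Appendix A.8 gives the proof.

On the same distributions, the hard-margin SVM with margins uniform on
$[1,2]$ has expected error $O(k/l)$. Random instance weights can thus
reduce the test error by an unbounded factor.

\section{Hyperparameter selection using the low support vectors}
\label{sec:select}

Suppose that $N$ candidates are fixed in advance. Each consists of a
kernel and a rule that assigns a weight to an instance, such as a pair
of class weights or a map from importance scores to weights. The
selection procedure has three steps.

\begin{enumerate}
\item \emph{Generation of margins.} Draw $r_1,\dots,r_l$ once.
\item \emph{Training.} For each candidate $j$, solve \eqref{eq:primal}
  on all $l$ instances.
\item \emph{Selection.} Return the model $\hat f$ with the smallest
  count $\nu^{(j)}$, as defined in \eqref{eq:nu}.
\end{enumerate}

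The spans enter only the analysis and need not be computed.

\begin{corollary}
\label{cor:select}
Fix $t_1,\dots,t_N>0$. With probability at least $1-\delta$,
$R(\hat f)$ is at most the minimum over $j$ of the right-hand side of
\eqref{eq:main}, evaluated for candidate $j$ with $t=t_j$ and with
$\delta/N$ in place of $\delta$.
\end{corollary}

The proof is at the end of Appendix A.5.

For example, let the candidates be hard-margin models with $\sigma=1$.
Suppose that the $j$-th kernel separates the classes with norm $B_j$
and has span dimension $\kappa_j(B_j)$. Then the selected model has
test error $O((\min_j\kappa_j(B_j)+\ln(N/\delta))/l)$, although the
procedure knows none of these quantities.

\section{Conclusions}
\label{sec:concl}

The span dimension determines the minimax test error of large-margin
classification for every kernel. A weighted SVM with random margins
attains this error with high probability. With equal margins, the
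worst-case loss in expected error is a factor of order
$\log\log(BD/\sqrt\kappa)$.

Some questions remain. Corollary \ref{cor:equal} is proved in
expectation only, and we have not obtained the same factor with high
probability. Under label noise, Corollary \ref{cor:opt} competes with
a constant multiple of the hinge loss, so it is not an excess-risk
bound. Finally, the constants are not optimized, and the selection
rule has not been evaluated experimentally.

\section*{Appendix A. Proofs}

\subsection*{A.1\quad Proof of Lemma \ref{lem:dim}}

\emph{Part (a).} For nonempty $A\subseteq Z$, let ${\rm vol}(A)$ be
the $(|A|-1)$-dimensional volume of the parallelepiped generated by
the vectors from one point of $A$ to the others. It does not depend on
the chosen point, and it is $1$ for a singleton. Adding a point
multiplies it by the distance of that point from the affine hull of
$A$.

Choose $A$ to maximize ${\rm vol}(A)/t^{|A|-1}$. The maximum is
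positive. Removing a point cannot increase the ratio, so every span in
$A$ is at least $t$, and $|A|\le d_Z(t)$. Adding a point cannot
increase it either, so every point of $Z$ is within $t$ of the affine
hull of $A$.

\emph{Part (b).} Let $\x_1,\dots,\x_n$, $n\ge2$, have all spans at
least $\sqrt n/B$. Rescaling the orthogonal direction from the affine
hull of the other points to $\x_p$ gives affine functions $g_p$ with
\begin{equation}
\label{eq:dualfun}
g_p(\x_p)=1,\qquad g_p(\x_i)=0\ \ (i\ne p),\qquad \|g_p\|\le B/\sqrt n .
\end{equation}
Write $\x_i=\x_i'+\x_i''$, with $\x_i'$ in the subspace and
$\|\x_i''\|\le\rho$. The identity matrix is the sum of the matrix
$(g_p(\x_i'))$, of rank at most $k+1$, and the matrix
$M=(\nabla g_p\cdot\x_i'')$. So $M$ acts as the identity on a subspace
of dimension at least $n-k-1$, and its nuclear norm is at least
$n-k-1$. But $M$ is a product of two operators with Frobenius norms at
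most $B$ and $\rho\sqrt n$. Hence
\[
n-k-1\le B\rho\sqrt n\le(n+B^2\rho^2)/2 .
\]

\subsection*{A.2\quad Proof of Lemma \ref{lem:lower}}

Take $\kappa$ points with all spans at least $\sqrt\kappa/B$, and
functions $g_p$ as in \eqref{eq:dualfun}. We give two constructions.

First, let $n=\lfloor\kappa/8\rfloor-1\ge\kappa/24$, and keep $n+1$ of
the points. Give mass $1/(2l)$ to each of $n$ of them, and the
remaining mass to the last one. Choose the $n+1$ labels $y_p$
independently and uniformly. The function $g=\sum_py_pg_p$ fits them,
and $E\|g\|^2\le B^2/8$. So the distribution belongs to $\Pc(B)$ with
probability at least $7/8$.

Each of the $n$ light points is absent from the sample with
probability at least $1/2$, and is then misclassified with probability
at least $1/2$. The number of misclassified light points is at most
$n$ and has mean at least $n/4$. It is therefore at least $n/16$ with
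probability at least $1/5$. Hence, for some labeling that lies in
$\Pc(B)$, the error is at least $n/(32l)\ge\kappa/(768\,l)$ with
probability at least $1/5-1/8>\delta$.

Second, take two of the points. Their distance is at least $4/B$, so
both labelings $(+,+)$ and $(+,-)$ are realizable with norm at most
$B$. Give the second point mass $\epsilon=\ln(1/\delta)/(4l)\le1/4$.
It is absent with probability $(1-\epsilon)^l\ge e^{-2\epsilon l}
=\sqrt\delta$. For one of the two labelings, the error is thus at
least $\epsilon$ with probability at least $\sqrt\delta/2>\delta$.

The larger of the two lower bounds is at least
$(\kappa+\ln(1/\delta))/(772\,l)$.

\subsection*{A.3\quad Proof of Lemma \ref{lem:det}}

Write $r_i=1+\sigma(1-u_i)$, so that $u$ is uniform on $(0,1)^l$, and
instance $i$ is low when $u_i\ge1/2$. Put $\lambda=4t^2/\sigma$.

\emph{The multipliers are piecewise affine.} For each affinely
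dependent family $(\x_i)_{i\in A}$, fix a nonzero vector $c$ with
$\sum_Ac_i\x_i=0$ and $\sum_Ac_i=0$. If an affine function has
$\mu_i=r_i$ for all $i\in A$, then $\sum_Ac_iy_ir_i=0$. We discard
these finitely many hyperplanes of margins. For the remaining margins,
the instances with $\mu_i=r_i$ are affinely independent. Condition
\eqref{eq:kkt2} fixes the multipliers of all other instances, and then
\eqref{eq:kkt1} fixes the rest. So $\alpha$ is unique.

Now fix the set $\In$ of in-bound indices and the set of bounded
indices. The margins for which the KKT conditions have a solution with
this pattern form a convex set, whose boundary has measure zero. Up to
a null set, the cube is therefore a finite disjoint union of open
cells, on each of which the pattern is constant. If $\In$ is empty,
$\alpha$ is constant on the cell. Otherwise, by affine independence,
$(\alpha_\In,b)$ is the unique solution of the linear equations
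$\mu_i=r_i$ $(i\in\In)$ and $\sum_i\alpha_iy_i=0$. It is thus an
affine function of $r_\In$ alone.

For nonempty $\In$, define a positive semidefinite matrix $H$, indexed
by $\In$, by
\[
v^\top Hv=\min\{\|g\|^2:\ g\text{ affine},\ g(\x_i)=v_i
 \text{ for all }i\in\In\}.
\]
Let $Y={\rm diag}(y_i)_{i\in\In}$. We claim that
\begin{equation}
\label{eq:deriv}
\partial\alpha_\In/\partial r_\In=YHY .
\end{equation}
Indeed, consider a change of margins within the cell, and put
$v=Y\Delta r_\In$ and $a=Y\Delta\alpha_\In$. Then $\sum a_i=0$,
$\Delta\w=\sum a_i\x_i$ and $\Delta f(\x_i)=v_i$. The vector
$\Delta\w$ is parallel to the affine hull of $(\x_i)_{i\in\In}$, so
$\Delta f$ is the interpolant of $v$ with least norm. For a second
change, marked by tildes, we get
$\tilde v^\top a=\Delta\tilde\w\cdot\Delta\w=\tilde v^\top Hv$. Hence
$a=Hv$, which is \eqref{eq:deriv}.

\emph{An injective map.} On the union of the cells define
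\[
\Psi(u)_i=\frac{u_i}{1+\lambda\alpha_i(u)}\in(0,1).
\]
Let $u$ and $\tilde u$ have solutions $(f,\alpha)$ and
$(\tilde f,\tilde\alpha)$. By \eqref{eq:kkt2},
\[
(\alpha_i-\tilde\alpha_i)
 \big((\mu_i-r_i)-(\tilde\mu_i-\tilde r_i)\big)\le0
 \qquad\text{for all }i .
\]
Summing and using \eqref{eq:mono} gives
$\sum_i(\alpha_i-\tilde\alpha_i)(r_i-\tilde r_i)\ge0$. Suppose that
$\Psi(u)=\Psi(\tilde u)=z$. Then
$r_i-\tilde r_i=-\sigma\lambda z_i(\alpha_i-\tilde\alpha_i)$, and so
$\sum_iz_i(\alpha_i-\tilde\alpha_i)^2\le0$. It follows that
$\alpha=\tilde\alpha$ and $u=\tilde u$.

Thus $\Psi$ is injective, and it is smooth on each cell. The change of
variables formula gives
\begin{equation}
\label{eq:volume}
E\,|\det\Psi'(u)|\le1 .
\end{equation}

\emph{The Jacobian.} Let $\Lambda$ be the diagonal matrix with entries
$\Lambda_i=4t^2u_i/(1+\lambda\alpha_i)$, $i\in\In$. We have
$\partial r_i/\partial u_i=-\sigma$, and $Y$ commutes with $\Lambda$.
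So \eqref{eq:deriv} gives
\begin{equation}
\label{eq:jac}
\det\Psi'(u)=\det(\Id+\Lambda H)\prod_{i=1}^l(1+\lambda\alpha_i)^{-1},
\end{equation}
where the first factor is $1$ if $\In$ is empty.

Suppose that $\In$ is nonempty. Lemma \ref{lem:dim}(a) provides a
nonempty $\In_0\subseteq\In$, with $|\In_0|\le d^*(t)$, whose affine
hull is within $t$ of all in-bound support vectors. For
$i\in\In_1=\In\setminus\In_0$, let $\bar\x_i$ be $\x_i$ minus its
projection on this hull. These vectors are linearly independent and
have norm at most $t$. Let $G$ be their Gram matrix.

An affine $g$ that vanishes on $(\x_i)_{i\in\In_0}$ has
$g(\x_i)=\nabla g\cdot\bar\x_i$ for $i\in\In_1$. Conversely, every
linear combination of the $\bar\x_i$ is the gradient of such a $g$.
Therefore the principal submatrix of $H$ on $\In_1$ is $G^{-1}$. For
$A\subseteq\In_1$, the Schur complement formula gives
$(G^{-1})_{AA}\succeq(G_{AA})^{-1}$. By Hadamard's inequality,
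$\det H_{AA}\ge t^{-2|A|}$. All principal minors of $H$ are
nonnegative, so
\[
\det(\Id+\Lambda H)=\sum_{A\subseteq\In}\det H_{AA}\prod_{i\in A}\Lambda_i
\ \ge\ \prod_{i\in\In_1}\Big(1+\frac{4u_i}{1+\lambda\alpha_i}\Big).
\]
Every factor on the right is at least $1$, and the factor of a low
instance is at least $3/(1+\lambda\alpha_i)$. At least
$n^*_{\rm low}-d^*(t)$ elements of $\In_1$ are low. Since $3>e$,
equation \eqref{eq:jac} yields
\[
\det\Psi'(u)\ge e^{\,n^*_{\rm low}-d^*(t)}
 \prod_{i=1}^l(1+\lambda\alpha_i)^{-2}.
\]
This also holds when $\In$ is empty. Substituting it into
\eqref{eq:volume} proves the lemma.

\subsection*{A.4\quad Proof of Lemma \ref{lem:count}}

Eliminate the slack variables and regard the objective of
\eqref{eq:primal} as a convex function of $(\w,b)$, possibly infinite.
Our solution minimizes the pair (objective, $|b|$) lexicographically.
By convexity, a local minimizer of this pair is a global one.
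Instances with $y_if(\x_i)>r_i$ do not affect the objective near $f$.
Hence such instances can be added or removed without changing the
solution $f$.

Condition on the set $L$ of low indices, and on all other instances
together with their weights and margins. The $q$ low instances are
still i.i.d. For $A\subseteq L$, let $f_A$ be trained on $A$ and on
the instances outside $L$. Let $F_A$ be the event that
$y_if_A(\x_i)\le r_i$ for all $i\in A$. Let $V_A$ be the probability
that a fresh low instance has $yf_A(\x)\le r$. Then $V_A\ge R(f_A)$.

For $A\subseteq U\subseteq L$, the first paragraph shows that
$A=\{i\in U:y_if_U(\x_i)\le r_i\}$ if and only if $F_A$ holds and
$y_if_A(\x_i)>r_i$ for all $i\in U\setminus A$. In that case
$f_U=f_A$.

Apply this to a random set $U$ that contains each index of $L$
independently with probability $1/2$. Exactly one $A$ qualifies, so
\[
\sum_{A\subseteq L}E\big[1_{F_A}\,2^{-|A|}(1-V_A/2)^{q-|A|}\big]=1 .
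\]
Now apply it to $U=L$. Using $(1-v)e^{v/2}\le1-v/2$ for $v\in[0,1]$,
we obtain
\[
E\big[2^{-\nu}e^{(q-\nu)R(f)/2}\big]
\le\sum_{A\subseteq L}
 E\Big[1_{F_A}\,2^{-|A|}\big((1-V_A)e^{V_A/2}\big)^{q-|A|}\Big]\le1 .
\]
By Markov's inequality, $(q-\nu)R(f)\le2\nu\ln2+2\ln(1/\delta)$ with
probability at least $1-\delta$. Adding $\nu R(f)\le\nu$ completes the
proof, since $1+2\ln2<2.4$.

\subsection*{A.5\quad Proofs of Theorem \ref{thm:main} and Corollaries
\ref{cor:opt} and \ref{cor:select}}

\emph{Theorem \ref{thm:main}.} We first show that
$\nu\le n^*_{\rm low}+m+1$ almost surely. An instance that is counted
by $\nu$ and is not a support vector has $\alpha_i=0$ and $\mu_i=r_i$.
Consider the cells of Appendix A.3. If $\In$ is nonempty, then $f$
depends only on $r_\In$, so such an instance exists with probability
zero. If $\In$ is empty, then $\w$ is constant on the cell. Two such
instances would satisfy $y_ir_i-y_jr_j=\w\cdot(\x_i-\x_j)$, which has
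probability zero.

Put $\ell=\ln(3/\delta)>1$ and
$Q=d^*(t)+2\sum_i\ln(1+4t^2\alpha_i/\sigma)+m$. We may assume that
$l\ge8\ell$, since otherwise \eqref{eq:main} is trivial. Each of the
inequalities
\begin{equation}
\label{eq:three}
\nu\le Q+1+\ell,\qquad qR(f)\le2.4\nu+2\ell,\qquad q\ge l/4
\end{equation}
fails with probability at most $\delta/3$. For the first, this follows
from Lemma \ref{lem:det} and Markov's inequality. The second is Lemma
\ref{lem:count}. The third fails with probability at most $e^{-l/8}$
by Hoeffding's inequality. Together they give
\[
lR(f)\le9.6\,Q+9.6+17.6\,\ell\le10(Q+3\ell).
\]

\emph{Corollary \ref{cor:opt}.} Take $t=t_B$. Then $d^*(t)\le\kappa$
by \eqref{eq:tB}, and $t^2\le2\kappa/B^2$. All weights are at least
$1/t^2$, so $m\le t^2\sum_i\alpha_i$. Since $r_i\le2$, the function
$2g$ needs slack at most $2\max(0,1-y_ig(\x_i))$ at instance $i$.
Hence $W\le2B^2+2\Xi$, and \eqref{eq:sumalpha} gives
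$\sum_i\alpha_i\le4(B^2+\Xi)$. Therefore
\[
Q\le\kappa+\frac{9t^2}{\sigma}\sum_i\alpha_i
 \le\frac{73\,\kappa}{\sigma}\Big(1+\frac{\Xi}{B^2}\Big).
\]
For a distribution in $\Pc(B)$ we have $\Xi=0$ almost surely.

\emph{Corollary \ref{cor:select}.} Take $\ell=\ln(3N/\delta)$, and
again assume $l\ge8\ell$. With probability at least $1-\delta$,
\eqref{eq:three} holds for all candidates at once. For every $j$, the
selected model then has
\[
qR(\hat f)\le2.4\,\nu^{(j)}+2\ell\le2.4\,(Q^{(j)}+1+\ell)+2\ell ,
\]
and we conclude as for Theorem \ref{thm:main}.

\subsection*{A.6\quad Proof of Lemma \ref{lem:color}}

Fix $p\in\Er$. Let $\alpha^p$ be a dual solution without instance $p$,
extended by $\alpha_p^p=0$, and put $\mu_i^p=y_if^p(\x_i)$. Apply
\eqref{eq:mono} to $(f,\alpha)$ and $(f^p,\alpha^p)$. By
\eqref{eq:kkt2}, every term with $i\ne p$ is nonpositive.

For $i\in\Er\setminus\{p\}$ we have $\mu_i=1$. If $\mu_i^p>1$, then
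$\alpha_i^p=0$. If $\mu_i^p<1$, then $\alpha_i^p=C_i\ge2\alpha_i$. In
all cases the term of $i$ is at most $-\alpha_i|\mu_i-\mu_i^p|$. The
term of $p$ is $\alpha_p(1-\mu_p^p)$, where $1-\mu_p^p\ge1$. Dividing
by $1-\mu_p^p$, we find that $h_p=(f-f^p)/(1-\mu_p^p)$ satisfies
\begin{equation}
\label{eq:dominant}
|h_p(\x_p)|=1,\qquad
\|h_p\|^2+\sum_{i\in\Er\setminus\{p\}}\alpha_i|h_p(\x_i)|\le\alpha_p .
\end{equation}

Give the arc from $p$ to $i$ the weight $\alpha_i|h_p(\x_i)|$. Go
through $\Er$ in increasing order, and give each $p$ one of two
colors, so that at most half of its weight to earlier indices goes to
its own color. Make a second coloring in the same way, in decreasing
order. The pairs of colors define four classes. By
\eqref{eq:dominant}, for each subset $A$ of a class and each $p\in A$,
\begin{equation}
\label{eq:half}
\sum_{i\in A\setminus\{p\}}\alpha_i|h_p(\x_i)|\le\alpha_p/2 .
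\end{equation}

\emph{Part (a).} We may assume $|A|\ge2$. The span of $\x_p$ equals
$S=\|\sum_{i\in A}c_i\x_i\|$ for some $c$ with $c_p=1$ and
$\sum_ic_i=0$. Let $j\in A$ maximize $|c_j|/\alpha_j$. Then
\eqref{eq:dominant} and \eqref{eq:half} give
\[
\sqrt{\alpha_j}\,S\ge\Big|\sum_{i\in A}c_ih_j(\x_i)\Big|
\ge|c_j|-\frac{|c_j|}{\alpha_j}
 \sum_{i\in A\setminus\{j\}}\alpha_i|h_j(\x_i)|
\ge\frac{|c_j|}2\ge\frac{\alpha_j}{2\alpha_p}.
\]
So $S^2\ge\alpha_j/(4\alpha_p^2)$.

\emph{Part (b).} Let $p$ have the smallest multiplier in its class,
and let $i$ be another member. By \eqref{eq:half}, $|h_p(\x_i)|\le1/2$.
Thus $1/2\le|h_p(\x_p)-h_p(\x_i)|\le\sqrt{\alpha_p}\,D$.

\subsection*{A.7\quad Proofs of Theorem \ref{thm:loo} and Corollary
\ref{cor:equal}}

Removing an instance with $\alpha_p=0$ preserves the KKT conditions,
so $\w$ does not change. Given $\w$ and $\alpha$, condition
\eqref{eq:kkt2} restricts the threshold to one closed interval per
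instance. If $b=0$, the selected threshold does not change. If $b>0$,
it changes only when $p$ is the sole instance whose interval has left
endpoint $b$. The case $b<0$ is symmetric. So at most one
leave-one-out error has $\alpha_p=0$.

At most $\sum_p(8t^2+2/C_p)\alpha_p$ instances have $\alpha_p>C_p/2$
or $t^2\alpha_p>1/8$. All remaining errors belong to $\Er$. Put
$\eta_j=2^{-2^j}/4$, so that $\eta_0=1/8$ and $\eta_{j+1}=4\eta_j^2$.
Within each class of Lemma \ref{lem:color}, let group $j\ge0$ consist
of the errors with $\eta_{j+1}<t^2\alpha_p\le\eta_j$.

By part (a) of that lemma, every squared span in a group is at least
$t^2\eta_{j+1}/(4\eta_j^2)=t^2$. So a group has at most $d^*(t)$
elements. By part (b), in a class with two or more elements, group $j$
is empty unless $2^{2^j}\le D^2/t^2$. Every class therefore has at
most $2+\log_2\log_2(2+D/t)$ nonempty groups. This proves the theorem.

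For the corollary, take $t=t_B$. We have $W\le B^2/2$, so
$\sum_p\alpha_p\le B^2$ by \eqref{eq:sumalpha}. Also $1/C_p\le t^2$.
The number of leave-one-out errors is thus at most
\[
4\kappa\big(2+\log_2\log_2(2+BD/\sqrt\kappa)\big)+10(\kappa+1)+1 .
\]
Use $\kappa\ge1$, divide by $l$ and take expectations.

\subsection*{A.8\quad Proof of Theorem \ref{thm:gap}}

We build $k$ binary trees of depth $J$, with a rare point at every
node. In each tree, the solution follows a path determined by which
rare points were observed. It misclassifies every unobserved rare
point on that path.

\emph{Scales.} Let $\eta=4^{-J}/200$, and define
\[
a_1=\eta^2,\qquad a_{j+1}=\eta^2a_j^2,\qquad
s_1=1,\qquad s_{j+1}=\eta a_js_j .
\]
Then $a_j=\eta^{2^{j+1}-2}$, $a_j/s_j=\eta^{j+1}$ and
$s_{j+1}a_{j+1}\le\eta^3s_ja_j$.

\emph{The tree.} The nodes of level $j\in\{1,\dots,J\}$ are the dyadic
intervals $I\subseteq[0,1]$ of length $|I|=2^{1-j}$. Let $c_I$ be the
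midpoint of $I$, let $c_I'=c_I+|I|/4$, and write $v(\tau)=(1,\tau)$.
For $\epsilon\in\{0,1\}$ put
\[
\theta_{I,\epsilon}=c_I+\frac{(1+\epsilon)|I|}{12},\qquad
\gamma_{I,\epsilon}=\frac{v(\theta_{I,\epsilon})}
 {1+\theta_{I,\epsilon}\,c_I}\in\mathbb R^2 .
\]
For $\tau\in[0,1]$ we have $0<\gamma_{I,\epsilon}\cdot v(\tau)\le2$,
and direct calculation gives
\begin{equation}
\label{eq:cross}
(\gamma_{I,1}-\gamma_{I,0})\cdot v(\tau)=\Delta_I(\tau-c_I),\qquad
\Delta_I=\frac{|I|/12}{(1+\theta_{I,0}c_I)(1+\theta_{I,1}c_I)}
 \ge\frac{|I|}{48}.
\end{equation}

A string $\beta\in\{0,1\}^J$ defines a path. It starts at $I_1=[0,1]$,
and $I_{j+1}$ is the right half of $I_j$ if $\beta_j=0$ and the left
half if $\beta_j=1$. Write $\gamma_j=\gamma_{I_j,\beta_j}$ and
\[
\phi_j^\beta(\tau)=\sum_{i\le j}s_ia_i\,\gamma_i\cdot v(\tau)\in[0,1].
\]
A node $I$ of level $j$ determines the bits $\beta_1,\dots,\beta_{j-1}$
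that lead to it. Let $\phi_{I,\epsilon}$ be the function $\phi_j^\beta$
for these bits and $\beta_j=\epsilon$.

\emph{The domain.} The space has one coordinate numbered $0$, followed
by $k$ blocks, each consisting of $J$ copies of $\mathbb R^2$. For a
given block, let $\x(j,\tau,h)$ have coordinate $0$ equal to
$(1-h/s_{j+1})/\sqrt k$. Its component in the $i$-th plane of the
block is $(s_i/s_{j+1})v(\tau)$ for $i\le j$, and all its other
components are zero. In each block, a node $I$ of level $j$ has three
points, all labeled $+1$:
\[
G_I=\x(j,c_I,\phi_{I,0}(c_I)),\quad
G_I'=\x(j,c_I',\phi_{I,0}(c_I')),\quad
T_I=\x(j,c_I',\phi_{I,1}(c_I')).
\]
We call $G_I$ and $G_I'$ guards, and $T_I$ the rare point. The domain
consists of these points and two anchors, $\pm e_0/\sqrt k$, with
labels $\pm1$.

Every point has norm at most $3/s_{J+1}$, and
$s_{J+1}=\eta^{2^{J+2}-4-J}$. So $D\le\eta^{-2^{J+2}}$, and
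\[
\log_2\log_2D\le J+2+\log_2(2J+8)\le7J .
\]
Consider the subspace generated by $e_0$ and by the vectors
$(s_1z,\dots,s_Jz)$, $z\in\mathbb R^2$, of each block. It has
dimension $2k+1$. The distance of $\x(j,\tau,h)$ from it is at most
$\|v(\tau)\|(\sum_{i>j}s_i^2)^{1/2}/s_{j+1}\le2$. Lemma
\ref{lem:dim}(b) gives $\kappa\le12k+4\le16k$. Taking one guard from
each block gives $k$ points with spans at least $1$, so $\kappa\ge k$.

\emph{The solution.} Suppose that the sample contains every guard and
at least $k$ copies of each anchor. In each block, define $\beta$
recursively by setting $\beta_j=1$ if and only if $T_{I_j}$ is in the
sample. We claim that the SVM has $b=0$, $w_0=\sqrt k$, and component
$a_j\gamma_j$ in the $j$-th plane of the block. This function takes
the values $\pm1$ at the anchors, and
\begin{equation}
\label{eq:value}
f(\x(j,\tau,h))=1+\big(\phi_j^\beta(\tau)-h\big)/s_{j+1}.
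\end{equation}

We first check the margins. Let $I=I_j$ be on the path. By
\eqref{eq:cross} and \eqref{eq:value}, $f(G_I)=1$. If $\beta_j=1$,
then $f(T_I)=1$ and $f(G_I')>1$. If $\beta_j=0$, then $f(G_I')=1$, and
the unobserved rare point has
\begin{equation}
\label{eq:error}
f(T_I)\le1-|I|^2/(192\,\eta)<0 .
\end{equation}

Next let $I\ne I_j$ be of level $j$, and let $i<j$ be the last level
with $I\subseteq I_i$. Then $I$ lies in the half of $I_i$ that the
path did not take. For $\tau\in\{c_I,c_I'\}$ we have
$|\tau-c_{I_i}|\ge|I|/4$. In the difference
$\phi_j^\beta(\tau)-\phi_{I,\epsilon}(\tau)$, the terms before level
$i$ cancel, and by \eqref{eq:cross} the term of level $i$ is positive.
Thus
\[
\phi_j^\beta(\tau)-\phi_{I,\epsilon}(\tau)
\ge\frac{s_ia_i|I|^2}{192}-2\sum_{i'>i}s_{i'}a_{i'}
\ge s_ia_i(\eta-4\eta^3)>0 .
\]
So $f>1$ at all three points of $I$.

We now give the multipliers. At each level of each block, use one copy
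of each of the two observed points at which $f=1$. Define their
multipliers $\alpha_j,\alpha_j'$ by
\begin{equation}
\label{eq:mult}
\alpha_jv(c_{I_j})+\alpha_j'v(c_{I_j}')
=s_{j+1}\Big(\frac{a_j\gamma_j}{s_j}
 -\frac{a_{j+1}\gamma_{j+1}}{s_{j+1}}\Big)
=\eta a_j^2(\gamma_j-\eta\gamma_{j+1}),
\end{equation}
where $\gamma_{J+1}=0$. In the basis $v(c_{I_j}),v(c_{I_j}')$, both
coordinates of $\gamma_j$ are at least $1/6$. Those of $\gamma_{j+1}$
have absolute value at most $4$, because its parameter $\theta$ lies
in $I_j$. Hence $\alpha_j,\alpha_j'>0$. The first component of
\eqref{eq:mult} gives $\alpha_j+\alpha_j'\le\eta a_j^2<1$. Multiply
\eqref{eq:mult} by $s_i/s_{j+1}$ and sum over $j\ge i$. The sum
telescopes to $a_i\gamma_i$, as \eqref{eq:kkt1} requires in the $i$-th
plane.

Let $A$ be the sum of these multipliers over all blocks. Let $A'$ be
the same sum with each term multiplied by the value $h/s_{j+1}$ of its
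point. Both are nonnegative and at most
$k\sum_j\eta a_j^2/s_{j+1}=k\sum_j\eta^{j+1}\le k/4$. Give the
positive and negative anchors the total multipliers
\[
\alpha_+=(k+A'-2A)/2,\qquad \alpha_-=(k+A')/2 ,
\]
shared equally among their copies. Both totals lie in $(0,k)$, so each
copy receives a multiplier in $(0,1)$. Set all other multipliers to
zero. Then $\sum_i\alpha_iy_i=\alpha_+-\alpha_-+A=0$, and coordinate
$0$ of $\sum_i\alpha_iy_i\x_i$ is
$(\alpha_++\alpha_-+A-A')/\sqrt k=\sqrt k$.

The KKT conditions therefore hold for any weights in $[1,\infty]$. The
anchors are in-bound, so the threshold is unique. This proves the
claim. Applied to a sample that contains every point, the claim also
gives a function with margin at least $1$ on the whole domain and
$\|\w\|^2\le k+2k\sum_ja_j^2\le2k$. So every distribution on these
labeled points belongs to $\Pc(B)$.

\emph{The expected error.} Give mass $1/4$ to each anchor and $1/l$ to
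each rare point, and share the rest equally among the guards. With
$n=k2^J$, there are fewer than $2n$ guards, each of mass at least
$1/(8n)$. Since $l\ge8n\ln(8n)$, some guard is missing with
probability at most $1/4$. Since $l\ge44k$, Chebyshev's inequality
shows that some anchor has fewer than $k$ copies with probability at
most $1/4$. Hence the event $F$ that the hypothesis of the claim holds
has probability at least $1/2$.

Fix a block and a node $I$ of level $j$. The event $F\cap\{I_j=I\}$ is
the intersection of two events. The first, $F_1$, says that a certain
set of fewer than $J$ rare points is absent. The second, $F_2$, says
that certain other points occur at least prescribed numbers of times.
Neither involves $T_I$.

Given $F_1$, the instances are i.i.d.\ and $T_I$ has mass at most
$2/l$. So it is absent with probability at least
$(1-2/l)^l\ge1/16$. Conditioning further on its absence amounts to
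redrawing its copies, which cannot destroy $F_2$. Consequently,
\[
\Pr\{F,\ I_j=I,\ T_I\text{ absent}\}\ge\tfrac1{16}\Pr\{F,\ I_j=I\}.
\]
By \eqref{eq:error}, on the event on the left the point $T_I$, of mass
$1/l$, is misclassified. Summing over all nodes, levels and blocks
gives
\[
E[R(f)]\ge\frac{kJ\Pr\{F\}}{16\,l}\ge\frac{kJ}{32\,l}.
\]

\begin{thebibliography}{99}
\small

\bibitem[Aden-Ali et~al.(2023)]{adenali2023}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem[Alon et~al.(2021)]{alon2021}
N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran.
A theory of PAC learnability of partial concept classes.
In \emph{FOCS}, 2021.

\bibitem[Ashlagi et~al.(2026)]{ashlagi2026}
Y.~Ashlagi, R.~Livni, S.~Moran and T.~Waknine.
Margin in abstract spaces. arXiv:2603.07221, 2026.

\bibitem[Bousquet et~al.(2020)]{bousquet2020}
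O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound.
In \emph{COLT}, 2020.

\bibitem[Campi and Garatti(2018)]{campi2018}
M.~C. Campi and S.~Garatti. Wait-and-judge scenario optimization.
\emph{Mathematical Programming}, 167, 2018.

\bibitem[Chaudhuri et~al.(2011)]{chaudhuri2011}
K.~Chaudhuri, C.~Monteleoni and A.~D. Sarwate.
Differentially private empirical risk minimization.
\emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Clarkson and Shor(1989)]{clarkson1989}
K.~L. Clarkson and P.~W. Shor.
Applications of random sampling in computational geometry, II.
\emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Ehrenfeucht et~al.(1989)]{ehrenfeucht1989}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant.
A general lower bound on the number of examples needed for learning.
\emph{Information and Computation}, 82, 1989.

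\bibitem[Gr{\o}nlund et~al.(2020)]{gronlund2020}
A.~Gr{\o}nlund, L.~Kamma and K.~G. Larsen.
Near-tight margin-based generalization bounds for support vector
machines. In \emph{ICML}, 2020.

\bibitem[Hanneke and Kontorovich(2021)]{hanneke2021}
S.~Hanneke and A.~Kontorovich.
Stable sample compression schemes: new applications and an optimal SVM
margin bound. In \emph{ALT}, 2021.

\bibitem[Hanneke and Kontorovich(2026)]{hanneke2026}
S.~Hanneke and A.~Kontorovich.
Sharp margin-based generalization bounds for realizable SVM.
arXiv:2609.17845, 2026.

\bibitem[Jaakkola and Haussler(1999)]{jaakkola1999}
T.~Jaakkola and D.~Haussler. Probabilistic kernel regression models.
In \emph{AISTATS}, 1999.

\bibitem[Joachims(2000)]{joachims2000}
T.~Joachims. Estimating the generalization performance of an SVM
efficiently. In \emph{ICML}, 2000.

\bibitem[Kreutzer et~al.(2017)]{kreutzer2017}
S.~Kreutzer, S.~Oum, P.~Seymour, D.~van der Zypen and D.~R. Wood.
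Majority colourings of digraphs.
\emph{Electronic Journal of Combinatorics}, 24, 2017.

\bibitem[Larsen and Schalburg(2025)]{larsen2025}
K.~G. Larsen and N.~Schalburg.
Tight generalization bounds for large-margin halfspaces.
arXiv:2502.13692, 2025.

\bibitem[Lin and Wang(2002)]{lin2002}
C.-F. Lin and S.-D. Wang. Fuzzy support vector machines.
\emph{IEEE Transactions on Neural Networks}, 13, 2002.

\bibitem[Luntz and Brailovsky(1969)]{luntz1969}
A.~Luntz and V.~Brailovsky.
On estimation of characters obtained in statistical procedure of
recognition (in Russian). \emph{Technicheskaya Kibernetica}, 3, 1969.

\bibitem[Minty(1962)]{minty1962}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Mathematical Journal}, 29, 1962.

\bibitem[Mulmuley et~al.(1987)]{mulmuley1987}
K.~Mulmuley, U.~V. Vazirani and V.~V. Vazirani.
Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.

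\bibitem[Sarafis et~al.(2018)]{sarafis2018}
I.~Sarafis, C.~Diou and A.~Delopoulos.
Span error bound for weighted SVM with applications in hyperparameter
selection. arXiv:1809.06124, 2018.

\bibitem[Shawe-Taylor et~al.(1998)]{shawe1998}
J.~Shawe-Taylor, P.~L. Bartlett, R.~C. Williamson and M.~Anthony.
Structural risk minimization over data-dependent hierarchies.
\emph{IEEE Transactions on Information Theory}, 44, 1998.

\bibitem[Spielman and Teng(2004)]{spielman2004}
D.~A. Spielman and S.-H. Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually
takes polynomial time. \emph{Journal of the ACM}, 51, 2004.

\bibitem[Vapnik and Chapelle(2000)]{vapnik2000}
V.~Vapnik and O.~Chapelle.
Bounds on error expectation for support vector machines.
\emph{Neural Computation}, 12, 2000.

\bibitem[Wendland(2005)]{wendland2005}
H.~Wendland. \emph{Scattered Data Approximation}.
Cambridge University Press, 2005.

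\bibitem[Wu and Srihari(2004)]{wu2004}
X.~Wu and R.~Srihari.
Incorporating prior knowledge with weighted margin support vector
machines. In \emph{KDD}, 2004.

\end{thebibliography}

\end{document}
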